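\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Efficiency Limits for Submodular Games\\ with Hierarchical Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No-regret learners in a valid utility game obtain half of the optimum of a monotone DR-submodular social function, whatever their action sets. Efficient learners of this kind need not exist, and for non-convex action sets the best guarantee that can be reached efficiently was unknown. We determine it for action sets built from convex sets by alternating Cartesian products with unions of at most $m$ sets, to any depth $L$. The answer is the survival probability of a critical branching process: $\rho_0=1-1/e$ and $\rho_\ell=1-(1-\rho_{\ell-1}/m)^m$. We design a game whose equilibria attain the fraction $\rho_L$ of the optimum. Gradient learners approach this value in polynomial time at every depth, even if the social function changes from round to round. Conversely, no algorithm, centralized or not, attains $\rho_L+\varepsilon$ with polynomially many value and gradient queries. For example, when each agent chooses among $m$ convex sets, the classical guarantee $1/2$ can be reached efficiently if and only if $m\le3$. We also obtain matching bounds for social functions with bounded curvature and for approximately submodular ones.
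\end{abstract}

\section{Introduction}

Many allocation problems in machine learning and control are solved by a group of agents, each in charge of one block of variables. A convenient way to coordinate them is to give every agent a payoff and let her run a no-regret learning rule. Play then approaches the coarse correlated equilibria (CCEs), and a bound on their price of anarchy becomes an approximation guarantee \cite{roughgarden,vetta}.

Sessa, Kamgarpour and Krause \cite{sessa} carried out this program for continuous actions. They showed that if the social function is monotone DR-submodular and agents are paid their marginal contributions, then every CCE attains half of the optimum. They refined the bound using curvature and extended it to approximately submodular functions. These results allow arbitrary action sets, but their algorithmic use assumes that each agent has a no-regret algorithm. Against a constant payoff, such an algorithm maximizes a DR-submodular function to any accuracy, which cannot be done efficiently. Two questions therefore remain. Which guarantee can \emph{efficient} learners obtain? Does a game lose anything compared with a centralized algorithm?

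Both questions are understood for convex action sets and for explicit lists of actions. Many action sets are of neither kind. An agent commits to a platform, a site or an operating mode before she allocates a continuous resource, and such decisions are often nested. We answer both questions for action sets of this form.

\subsection{Related work}

Over a convex set the optimal ratio is $1-1/e$ \cite{bian,ccpv,vondrak}. Gradient methods attain it on the reweighted objective of Zhang et al.\ \cite{zhang}, a continuous form of the potential of Filmus and Ward \cite{filmus}. When each agent has a list of $m$ actions, the optimal ratio is $1-(1-1/m)^m$ \cite{fns,msv}, and $1-1/e$ is attainable online \cite{golovin}. With curvature $\alpha$, the constant $1-1/e$ becomes $1-\alpha/e$ \cite{svw}. Utility design reaches these last two constants in covering and resource allocation games \cite{chandan,gairing}.

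Beyond these cases, the general tools are two composition rules. Suppose that each agent can solve her own problem with ratio $r$. Marginal contribution payoffs with approximate learners, as suggested in \cite{sessa}, then give $r/(1+r)$. So does the recursive greedy algorithm \cite{chekuripal}; see \cite{ishihata,rohwedder} for related recursive methods. Continuous greedy with an approximate oracle gives $1-e^{-r}$ (\cite{ccpv}, see also the discussion in \cite{fairstein}), but nesting it takes time exponential in the depth. To our knowledge, no matching lower bound was known for nested choices, nor any guarantee that improves when the choices have few alternatives. Critical branching does appear in the analysis of the group Steiner relaxation \cite{gkr,halperin}, where it governs the order of magnitude of the integrality gap.

Our proofs use several known ideas. The payoff at a convex set is the objective of \cite{zhang}. Running the continuous greedy clock for longer when there are few alternatives comes from \cite{fns}. Placing a learner at each decision point comes from counterfactual regret minimization \cite{farina,cfr}. Guarantees involving the join of the output with the optimum are familiar from local search \cite{lmns}, and separating a linear term to exploit curvature is due to \cite{svw}. The lower bound nests the symmetry argument of \cite{msv,vondrak}, with a piecewise construction similar to that of \cite{llv}.

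\subsection{Our contributions}

We identify the optimal ratio $\rho_L$ for hierarchical action sets of every depth and with every bound on the number of alternatives. It is attained at the equilibria of an explicit game (Theorem~\ref{thm:eq}), and by gradient learners in polynomial time, also online (Theorem~\ref{thm:learn}). No algorithm with polynomially many queries does better (Theorem~\ref{thm:lower}). Thus a well-designed game loses nothing on this class. The main tool is an inequality that is stronger than the desired guarantee and is preserved from one level to the next (Proposition~\ref{prop:key}).

We also give optimal counterparts of the two refinements in \cite{sessa}. With curvature $\alpha$ and unrestricted unions, the optimal ratio is $1-\alpha(1-\rho_L)$ (Theorem~\ref{thm:curv}). With generalized submodularity ratio $\eta$ it is $1-(1-\rho_L)^\eta$, provided that each agent may have at least $2/\eta$ alternatives (Theorem~\ref{thm:eta}).

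\subsection{Notation}

Inequalities between vectors, the maximum $x\vee y$ and the positive part $x_+$ are coordinatewise. Norms are Euclidean, and $e_k$ is a unit vector. If $z$ is split into blocks, $(x,z_{-i})$ is $z$ with block $i$ replaced by $x$. We write $X^\downarrow$ for the set of nonnegative vectors below some point of $X$. For $\lambda>0$, $\nu_\lambda$ is the probability measure on $[0,\lambda]$ with density $e^t/(e^\lambda-1)$.

\section{Problem formulation and examples}

Let $\cF$ be the class of continuously differentiable functions $g:\R^n_+\to\R_+$, in any dimension $n$, with $g(0)=0$ and
\[
0\le\nabla g(y)\le\nabla g(x)\qquad\text{whenever }x\le y .
\]
These are the differentiable normalized monotone DR-submodular functions. Given a social function $\gamma\in\cF$ and a joint action set $S\subseteq\R_+^n$, we want to approach $\OPT=\max_{s\in S}\gamma(s)$. The function is accessed through value and gradient queries.

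\begin{definition}[hierarchical sets]
Fix $m_1,\dots,m_L\in\{2,3,\dots\}\cup\{\infty\}$. A set of \emph{level $0$}, or \emph{leaf}, is a nonempty compact convex subset of some $\R_+^d$ in the \emph{continuous case}, and a single point of some $\R_+^d$ in the \emph{discrete case}. A set of \emph{level $\ell\ge1$} has the form
\begin{equation}\label{eq:set}
X=\prod_{i=1}^{N}\ \bigcup_{k}X_{ik},
\end{equation}
where each union is finite with at most $m_\ell$ members, and each $X_{ik}\subseteq\R_+^{d_i}$ has level $\ell-1$. The number $N$ of factors is arbitrary and may vary from set to set.
\end{definition}

We assume that $S$ has level $L$ and is given by such a description, with a projection oracle for each convex leaf. Its \emph{size} $V$ is the number of sets of all levels in the description, counted with repetition. The factors of $S$ are the action sets of the agents.

\begin{example}[Budget allocation with exclusive platforms]\label{ex:1}
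Each of $N$ advertisers signs with one of $m$ platforms and then divides her budget among the channels of that platform. The joint action set has level $1$. With a single platform one recovers the convex action sets of the budget allocation game in \cite{sessa}.
\end{example}

\begin{example}[Sensor coverage with deployment]
Each of $N$ vehicles drives to one of $m_2$ regions. Each sensor on board is placed at one of $m_1$ sites in that region, and then divides its energy among the locations visible from there. The joint action set has level $2$.
\end{example}

Put $\varphi_m(r)=1-(1-r/m)^m$ and $\varphi_\infty(r)=1-e^{-r}$, and define
\begin{equation}\label{eq:rho}
\rho_0=\begin{cases}1-1/e&\text{in the continuous case,}\\ 1&\text{in the discrete case,}\end{cases}
\qquad \rho_\ell=\varphi_{m_\ell}(\rho_{\ell-1}).
\end{equation}
The sequence decreases. Consider a branching process whose successive offspring laws are $\mathrm{Bin}(m_L,1/m_L),\dots,\mathrm{Bin}(m_1,1/m_1)$, where $m=\infty$ stands for $\mathrm{Poisson}(1)$. In the continuous case append one more $\mathrm{Poisson}(1)$ generation. Then $\rho_L$ is the probability that the last generation is nonempty.

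In the games below, player $a$ chooses $\xi_a$ from a compact convex set $\Xi_a$ and has payoff $\pi_a(\xi)$. We write $u_a=\nabla_{\xi_a}\pi_a$. A distribution $\sigma$ over profiles is a CCE if $\E_\sigma\pi_a(\xi_a',\xi_{-a})\le\E_\sigma\pi_a(\xi)$ for all $a$ and $\xi'_a\in\Xi_a$. Gradient learners approach the following variant, whether or not payoffs are concave (compare \cite{evi}).

\begin{definition}
A distribution $\sigma$ is a \emph{linearized CCE} if $\E_\sigma\ip{u_a(\xi)}{\xi_a'-\xi_a}\le0$ for all $a$ and $\xi'_a\in\Xi_a$.
\end{definition}

Every Nash or correlated equilibrium is a linearized CCE, as the deviations $\xi_a\mapsto(1-\varepsilon)\xi_a+\varepsilon\xi_a'$ show.

\section{Main results}

\subsection{The game}\label{sec:game}

\paragraph{Players.}
Every union in the description of $S$ has a \emph{selector}, who chooses a probability vector $\theta$ over its members. In the continuous case every leaf has an \emph{allocator}, who chooses a point $y$ of the leaf. In Example~\ref{ex:1}, each advertiser runs one selector and $m$ allocators.

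\paragraph{Clocks.}
Fix a level $\ell\ge1$ and write $r=\rho_{\ell-1}$ and $m=m_\ell$. If $m=\infty$, let $\lambda=r$ and $Q(s)=s/r$. Otherwise let $\lambda=-m\ln(1-r/m)$. Let $Q(s)=(1-e^{-s})/r$ until this reaches $1/2$, and continue $Q$ along its tangent line afterwards. In both cases $Q$ is concave, increasing and continuously differentiable, $Q(0)=0$, and
\begin{equation}\label{eq:clock}
1-e^{-\lambda}=\rho_\ell,\qquad
\frac1r-\min\Big\{Q,\frac12\Big\}\le Q'\le\frac1r,\qquad
\sum_kQ(\lambda\theta_k)\le1
\end{equation}
for every probability vector $\theta$ with at most $m$ entries. For finite $m$, the last inequality follows from Jensen's inequality and $Q(\lambda/m)=1/m$.

\paragraph{Outcome.}
A profile $\xi$ determines a random point $Y_X\in X^\downarrow$ for each set $X$, from the leaves upward. At a leaf, $Y_X$ is the allocator's choice or the only point. For a set \eqref{eq:set} and a time $t\in[0,\lambda]$, let $Z^t$ have independent blocks
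\[
Z_i^t=\begin{cases}\text{an independent sample of }Y_{ik}:=Y_{X_{ik}}&\text{with probability }Q(t\theta_{ik}),\text{ for each }k,\\ 0&\text{with the remaining probability.}\end{cases}
\]
Set $Y_X=Z^\lambda$. The action $s(\xi)\in S$ is obtained from $Y_S$ by giving every factor left at $0$ in this process a fixed feasible point. Hence $s(\xi)\ge Y_S$.

\paragraph{Payoffs.}
We attach a function $g_X\in\cF$ to each set, from the top downward, starting with $g_S=\gamma$. For a set \eqref{eq:set}, let
\begin{equation}\label{eq:local}
g_i^t(x)=\E\big[g_X(x,Z^t_{-i})-g_X(0,Z^t_{-i})\big],\qquad g_{X_{ik}}=\int g_i^t\,d\nu_\lambda(t)\quad\text{for all }k.
\end{equation}
The selector of factor $i$ and the allocator of a leaf $X$ receive
\[
\pi_i=\int\frac{\E\,g_i^t(Z_i^t)}{t}\,d\nu_\lambda(t),\qquad
\pi_X=\int\frac{g_X(ty)}{t}\,d\nu_1(t).
\]
Each player is thus paid a weighted marginal contribution to a system in which the other factors are randomly switched off. Neither $g_i^t$ nor $Y_{ik}$ depends on $\theta_i$, and $g_X$ does not depend on $y$. Therefore
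\begin{equation}\label{eq:scores}
u_{ik}=\int Q'(t\theta_{ik})\,\E\,g_i^t(Y_{ik})\,d\nu_\lambda(t),\qquad
u_X=\int\nabla g_X(ty)\,d\nu_1(t).
\end{equation}
We call this game $\mathcal G$. In the game $\mathcal G_J$, each player $a$ is replaced by $J$ copies. Each copy chooses a point of $\Xi_a$, the average of these points is used as $\xi_a$, and each copy receives $\pi_a(\xi)$.

\subsection{Efficiency of equilibria and of learning}

\begin{theorem}\label{thm:eq}
Let $S$ have level $L$ and let $\gamma\in\cF$.
\begin{itemize}
\item[i)] Every linearized CCE of $\mathcal G$ satisfies $\E\,\gamma(s(\xi))\ge\rho_L\OPT$.
\item[ii)] For every $\varepsilon>0$ and all sufficiently large $J$, every CCE of $\mathcal G_J$ satisfies $\E\,\gamma(s(\xi))\ge(\rho_L-\varepsilon)\OPT$.
\end{itemize}
\end{theorem}

The next theorem needs no assumption on the existence of learners. Let $D$ be the largest diameter of a leaf.

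\begin{theorem}\label{thm:learn}
Let $\gamma_1,\dots,\gamma_T\in\cF$ be any sequence fixed in advance, with $\gamma_j\le M$ on $S$ and $\|\nabla\gamma_j(0)\|\le\Gamma$. The function $\gamma_j$ may be queried only after the action $s^j$ of round $j$ is chosen. If the players of $\mathcal G$ run projected gradient ascent on the estimates of \eqref{eq:scores} given in Appendix~\ref{app:learn}, then
\[
\frac1T\sum_{j=1}^T\E\,\gamma_j(s^j)\ \ge\ \rho_L\max_{o\in S}\frac1T\sum_{j=1}^T\gamma_j(o)-\frac{2V(M+D\Gamma)}{\sqrt T}.
\]
Each round takes polynomial time and at most $3V$ queries, all in $S^\downarrow$.
\end{theorem}

For a fixed $\gamma$, a uniformly random round therefore has expected value at least $(\rho_L-\varepsilon)\OPT$ once $T$ is polynomial in $V$, $1/\varepsilon$ and $D\Gamma/\OPT$. The polynomial does not depend on the depth.

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
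Fix $\varepsilon>0$, the case, $L$ and $m_1,\dots,m_L$, with $L\ge1$ in the discrete case. There are $c>0$ and level-$L$ sets $S\subseteq\R^n_+$, with $n$ arbitrarily large and size $O(n)$, such that the following holds. For every randomized algorithm that makes at most $\exp(cn^{1/(L+1)})$ value or gradient queries anywhere in $\R_+^n$ and returns $s\in S$, there is $\gamma\in\cF$ with $\OPT\ge1/2$, $D\|\nabla\gamma(0)\|=O(1)$ and
\[
\E\,\gamma(s)\le(\rho_L+\varepsilon)\OPT .
\]
\end{theorem}

Theorems~\ref{thm:learn} and~\ref{thm:lower} show that $\rho_L$ is the optimal ratio. Table~\ref{tab} lists some values. Its last column follows from $\varphi_m(r)=r-\frac{m-1}{2m}r^2+O(r^3)$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
 & $L=0$ & $L=1$ & $L=2$ & large $L$\\
\hline
Iterating $r\mapsto r/(1+r)$ & 0.632 & 0.387 & 0.279 & $1/L$\\
Optimal, $m=\infty$ (iterating $r\mapsto1-e^{-r}$) & 0.632 & 0.469 & 0.374 & $2/L$\\
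Optimal, $m=4$ & 0.632 & 0.497 & 0.412 & $8/(3L)$\\
Optimal, $m=3$ & 0.632 & 0.508 & 0.427 & $3/L$\\
Optimal, $m=2$ & 0.632 & 0.532 & 0.461 & $4/L$\\
\hline
\end{tabular}
\caption{Ratios in the continuous case with $m_1=\dots=m_L=m$.}\label{tab}
\end{table}

\begin{corollary}
Suppose that each agent's action set is a union of $m$ compact convex sets. The equilibrium guarantee $1/2$ of \cite{sessa} can be reached for all $\gamma\in\cF$, with polynomially many queries in the above sense, if and only if $m\le3$.
\end{corollary}

\begin{remark}
In the discrete case, the proofs of Theorems~\ref{thm:eq} and~\ref{thm:learn} never differentiate $\gamma$, and $D=0$. If $S\subseteq\{0,1\}^n$, they evaluate $\gamma$ only at binary points. The hard instances of Theorem~\ref{thm:lower} then also have $S\subseteq\{0,1\}^n$. Hence all three theorems hold for monotone submodular set functions.
\end{remark}

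We next consider curvature. Let $\bar s$ be a coordinatewise upper bound on $S$. In the terminology of \cite{sessa}, $\gamma$ has \emph{curvature at most $\alpha$} if $\nabla\gamma(x)\ge(1-\alpha)\nabla\gamma(0)$ for $0\le x\le2\bar s$.

\begin{theorem}\label{thm:curv}
Let $m_1=\dots=m_L=\infty$ and $\alpha\in[0,1]$. For $\gamma\in\cF$ of curvature at most $\alpha$, the payoffs of $\mathcal G$ can be modified so that Theorems~\ref{thm:eq} and~\ref{thm:learn} hold with ratio $1-\alpha(1-\rho_L)$, the error term of Theorem~\ref{thm:learn} being doubled. Theorem~\ref{thm:lower} holds for this class with the same ratio.
\end{theorem}

For convex action sets this is the known ratio $1-\alpha/e$. Theorems~\ref{thm:eq} and~\ref{thm:lower} are proved in the next section, and Theorems~\ref{thm:learn} and~\ref{thm:curv} in Appendix~\ref{app:A}.

\section{Analysis}

\subsection{Consequences of diminishing returns}

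Let $g\in\cF$ and $x,z,o\ge0$. Integrating the gradient shows that $t\mapsto g(x+tz)$ is concave and nondecreasing, and that $g(x+z)-g(x)$ is nonincreasing in $x$. Since $o\vee z=z+(o-z)_+$, the second property gives, for any partition of the coordinates into blocks,
\begin{align}
g(o\vee z)-g(z)&\le g(o),\label{eq:p1}\\
g(o\vee z)-g(z)&\le\sum_i\big[g(o_i\vee z_i,z_{-i})-g(z)\big].\label{eq:p2}
\end{align}
Let $z^{(\tau)}$ keep each block of $z$ independently with probability $\tau$ and set it to zero otherwise. Then
\begin{equation}\label{eq:p3}
\E\,g(o\vee z^{(\tau)})\ge(1-\tau)g(o)+\tau g(o\vee z).
\end{equation}
To see this, add the kept blocks $(z_i-o_i)_+$ to $o$ one at a time. A kept block increases $g$ by at least as much as it would if all earlier blocks had been kept.

\begin{lemma}\label{lem:avg}
Let $F:[0,\lambda]\to\R$ be continuously differentiable with $F(0)=0$. Let $G:[0,\lambda]\to\R$ be continuous with $G(\lambda)\ge G(0)$ and $G(\tau\lambda)\ge(1-\tau)G(0)+\tau G(\lambda)$ for $\tau\in[0,1]$. Then
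\[
\frac{G(0)+G(\lambda)}2\le\frac{F(\lambda)}{1-e^{-\lambda}}+\int(G-F-F')\,d\nu_\lambda .
\]
\end{lemma}

\begin{proof}
Since $(e^tF)'=e^t(F+F')$, we have $\int(F+F')\,d\nu_\lambda=F(\lambda)/(1-e^{-\lambda})$. The density of $\nu_\lambda$ is increasing, so the mean of $t/\lambda$ is at least $1/2$. Hence $\int G\,d\nu_\lambda\ge(G(0)+G(\lambda))/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eq}}\label{sec:proof1}

For $o\in X$ we define a regret term $R_X(o,\xi)$. It is $0$ at a discrete leaf and $\ip{u_X}{o-y}$ at a convex leaf. For a set \eqref{eq:set}, let $k(i)$ be the first index with $o_i\in X_{ik(i)}$, and put
\[
R_X(o,\xi)=\sum_i\Big[\ip{u_i}{e_{k(i)}-\theta_i}+R_{X_{ik(i)}}(o_i,\xi)\Big].
\]
Thus $R_X(o,\xi)$ is a sum of terms $\ip{u_a(\xi)}{o_a-\xi_a}$ over distinct players. These players and their deviations $o_a$ depend only on $o$.

An induction on the approximation ratio alone yields only the rule $r\mapsto1-e^{-r}$. We therefore also track the value of the outcome joined with $o$. This controls how much $o_i$ can still add once factor $i$ is switched on, and it allows the clock to run for longer.

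\begin{proposition}\label{prop:key}
Let $X$ be a set of level $\ell$ in the description of $S$, and write $g=g_X$ and $Y=Y_X$. For every profile $\xi$ and every $o\in X$,
\[
\frac{g(o)+\E\,g(o\vee Y)}2\le\frac{\E\,g(Y)}{\rho_\ell}+R_X(o,\xi).
\]
\end{proposition}

\begin{proof}
We use induction on $\ell$. At a discrete leaf, $Y=o$ and equality holds. At a convex leaf, let $F(t)=g(ty)$ and $G(t)=g(o+ty)$ on $[0,1]$. Then $G$ is concave and nondecreasing, $G(1)\ge g(o\vee y)$, and
\[
G(t)-F(t)-F'(t)\le\ip{\nabla g(ty)}{o-y}.
\]
Lemma~\ref{lem:avg} with $\lambda=1$ gives the claim.

Now let $X$ be as in \eqref{eq:set} and write $r=\rho_{\ell-1}$. Define $F(t)=\E\,g(Z^t)$ and $G(t)=\E\,g(o\vee Z^t)$. Both are polynomials in the probabilities $q_{ik}=Q(t\theta_{ik})$, and both are affine in the probabilities of each single factor.

\emph{Step 1: the hypotheses on $G$.} By monotonicity of $g$, the expectation defining $G$ is nondecreasing in each $q_{ik}$. In particular $G(\lambda)\ge G(0)=g(o)$. Concavity of $Q$ gives $Q(\tau\lambda\theta_{ik})\ge\tau Q(\lambda\theta_{ik})$. The probabilities on the right are those of $Y^{(\tau)}$. By \eqref{eq:p3},
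\[
G(\tau\lambda)\ge\E\,g(o\vee Y^{(\tau)})\ge(1-\tau)G(0)+\tau G(\lambda).
\]

\emph{Step 2: the derivative of $F$.} The partial derivative of $F$ in $q_{ik}$ is $\E\,g_i^t(Y_{ik})$. The chain rule and \eqref{eq:scores} give
\begin{equation}\label{eq:der}
\int F'\,d\nu_\lambda=\sum_i\ip{u_i}{\theta_i}.
\end{equation}

\emph{Step 3: the gap $G-F$.} By \eqref{eq:p2} and the independence of the blocks,
\begin{equation}\label{eq:gap}
G(t)-F(t)\le\sum_i\Delta_i(t),\qquad\text{where }\Delta_i(t)=\E\big[g_i^t(o_i\vee Z_i^t)-g_i^t(Z_i^t)\big].
\end{equation}
Fix $i$ and $t$. Write $k=k(i)$, $h=g_i^t\in\cF$, $W=Y_{ik}$, $q=Q(t\theta_{ik})$ and $p=\min\{q,1/2\}$. With probability $q$ the block $Z_i^t$ is a sample of $W$. Otherwise we bound the increment by $h(o_i)$, using \eqref{eq:p1}. This gives the first line of
\begin{align*}
\Delta_i(t)&\le(1-q)h(o_i)+q\,\E[h(o_i\vee W)-h(W)]\\
&\le(1-p)h(o_i)+p\,\E\,h(o_i\vee W)-p\,\E\,h(W)\\
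&\le\frac{h(o_i)+\E\,h(o_i\vee W)}2-p\,\E\,h(W)\\
&\le\Big[\frac{h(o_i)+\E\,h(o_i\vee W)}2-\frac{\E\,h(W)}r\Big]+Q'(t\theta_{ik})\,\E\,h(W).
\end{align*}
The second line uses $p\le q$ and \eqref{eq:p1}. The third uses $p\le1/2$ and $h(o_i)\le h(o_i\vee W)$. The fourth uses $Q'\ge1/r-p$ from \eqref{eq:clock}.

Now integrate over $t$. The bracket is linear in $h$, and neither $o_i$ nor $W$ depends on $t$. By \eqref{eq:local}, its integral is the same bracket for the function $g_{X_{ik}}$. By induction this is at most $R_{X_{ik}}(o_i,\xi)$. The last term integrates to $u_{ik}$. Together with \eqref{eq:der}, we obtain
\begin{equation}\label{eq:sum}
\int\Big(\sum_i\Delta_i-F'\Big)d\nu_\lambda\le R_X(o,\xi).
\end{equation}
By \eqref{eq:gap} it follows that $\int(G-F-F')\,d\nu_\lambda\le R_X(o,\xi)$. Lemma~\ref{lem:avg} and $1-e^{-\lambda}=\rho_\ell$ complete the induction.
\end{proof}

Apply the proposition to $S$. Since $\gamma$ is monotone, for all $o\in S$ and all $\xi$,
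\begin{equation}\label{eq:master}
\E\,\gamma(s(\xi))\ge\rho_L\big(\gamma(o)-R_S(o,\xi)\big).
\end{equation}
Take $o$ optimal. At a linearized CCE each term of $R_S(o,\xi)$ has nonpositive expectation, which proves i).

For ii), the maps $u_a$ are continuous on the compact set of profiles, hence uniformly continuous. If copy $j$ of player $a$ deviates from $\xi_{a,j}$ to $o_a$, her payoff therefore changes by at least $(\ip{u_a(\xi)}{o_a-\xi_{a,j}}-\epsilon_J)/J$. Here $\epsilon_J\to0$, and $\epsilon_J$ does not depend on the profile. Summing the CCE conditions of the $J$ copies gives $\E\ip{u_a(\xi)}{o_a-\xi_a}\le\epsilon_J$. The number of terms in $R_S$ does not depend on $J$, so \eqref{eq:master} proves ii).\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof3}

We plant one good member in every union and hide it by symmetry at every level. The following function combines the average value $A$ of the planted members with the average value $B$ of the others.

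\begin{lemma}\label{lem:H}
For every integer $m\ge2$ and every $\delta\in(0,1)$ there is a continuously differentiable $H:[0,1]^2\to[0,1]$, with nonnegative and coordinatewise nonincreasing gradient, such that $H(A,0)\ge A-\delta$ and
\[
H(A,B)=\varphi_m\big(A+(m-1)B\big)\qquad\text{whenever }A-B\le\delta .
\]
\end{lemma}

\begin{proof}
Put $U=(A+(m-1)B)/m$, $A'=A-\delta(m-1)/m$ and $B'=B+\delta/m$. Define
\[
H(A,B)=\begin{cases}1-(1-U)^m&\text{if }A-B\le\delta,\\ 1-(1-A')(1-B')^{m-1}&\text{if }A-B\ge\delta.\end{cases}
\]
In the second region $0\le B'\le A'\le1$, and on the dividing line $A'=B'=U$. The gradients of the two pieces are
\[
(1-U)^{m-1}\,(1,\ m-1)\qquad\text{and}\qquad\big((1-B')^{m-1},\ (m-1)(1-A')(1-B')^{m-2}\big).
\]
Values and gradients agree on the line. Each gradient is nonnegative and nonincreasing on its own convex region. Splitting an increasing segment at the line shows that the same holds on the whole square. Finally, $H(A,0)\ge A'\ge A-\delta$ if $A\ge\delta$, and $H(A,0)\ge0\ge A-\delta$ otherwise.
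\end{proof}

\paragraph{The action set.}
In the discrete case let $\Lambda=L$ and start from the list $(m_1,\dots,m_L)$. In the continuous case let $\Lambda=L+1$ and start from $(\infty,m_1,\dots,m_L)$. Replace each infinite entry by a large integer to obtain $(\mu_1,\dots,\mu_\Lambda)$. Define $r_0=1$ and $r_j=\varphi_{\mu_j}(r_{j-1})$. Since $\varphi_m\to\varphi_\infty$ uniformly on $[0,1]$ and $\varphi_\infty(1)=1-1/e$, we can ensure $r_\Lambda\le\rho_L+\varepsilon/2$.

Let $X_0=\{1\}\subseteq\R$. For a large integer $N$, let $X_j$ consist of the vectors with blocks $x_{ik}$, where $i\le N$ and $k\le\mu_j$, such that for each $i$ one block $x_{ik}$ lies in $X_{j-1}$ and the others vanish. In the continuous case, replace $X_1$ by its convex hull before continuing. Padding a set with zero coordinates does not change its level. Hence $S=X_\Lambda$ has level $L$ in both cases. Its dimension is $n=N^\Lambda\prod_j\mu_j$, and its size is at most $2n$.

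\paragraph{The social function.}
Fix a small $\delta>0$. Let $\chi:\R_+\to[0,1]$ be concave, nondecreasing and continuously differentiable, with $\chi(x)=x$ on $[0,1-\delta]$. We define a random function $h_j$ and a deterministic function $\bar h_j$, starting with $h_0=\bar h_0=\chi$.

For $j\ge1$ put $m=\mu_j$. Take independent copies $h_{ik}$ of $h_{j-1}$ and independent uniform labels $\kappa_1,\dots,\kappa_N\in\{1,\dots,m\}$. Let
\begin{equation}\label{eq:AB}
A=\frac1N\sum_ih_{i\kappa_i}(x_{i\kappa_i}),\qquad B=\frac1{N(m-1)}\sum_i\sum_{k\ne\kappa_i}h_{ik}(x_{ik}),
\end{equation}
and, with $H$ from Lemma~\ref{lem:H},
\[
h_j(x)=H(A,B),\qquad \bar h_j(x)=\varphi_m\Big(\frac1N\sum_{i,k}\bar h_{j-1}(x_{ik})\Big).
\]
Both functions take values in $[0,1]$. By the chain rule, each partial derivative of $h_j$ is a product of nonnegative nonincreasing factors, so $h_j\in\cF$. We take $\gamma=h_\Lambda$.

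Consider the feasible point that follows the labels at every level. There $B=0$ in each copy of \eqref{eq:AB} that the point uses, so Lemma~\ref{lem:H} gives
\begin{equation}\label{eq:opt}
\OPT\ge1-(\Lambda+1)\delta .
\end{equation}
On the other hand, $\bar h_j\le r_j$ on $X_j$. For $j=1$ this follows from $\chi(x)\le x$, also on the convex hull. For $j>1$ it follows by induction, since each $i$ has only one nonzero block.

\paragraph{Queries do not reveal the labels.}
Fix $x\in\R_+^n$. The recursion contains at most $n$ copies of \eqref{eq:AB}. In each, let $\bar A$ and $\bar B$ be the same averages with $\bar h_{j-1}$ in place of the $h_{ik}$. Then $\bar A-\bar B$ is an average of $N$ independent variables in $[-1,1]$, each of mean zero because $\kappa_i$ is uniform. Call $x$ \emph{revealing} if $\bar A-\bar B\ge\delta$ in some copy. By Hoeffding's inequality, this has probability at most $ne^{-N\delta^2/2}$.

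If $x$ is not revealing, then neither are the points near it. Lemma~\ref{lem:H} and induction on $j$ show that $h_\Lambda=\bar h_\Lambda$ at all these points. The two functions thus have the same value and gradient at $x$.

Fix the random bits of an algorithm that makes $q$ queries, and run it on $\bar h_\Lambda$. Its queries and its output do not depend on the labels. With probability at least $1-(q+1)ne^{-N\delta^2/2}$, none of them is revealing. In that event the run on $\gamma$ is identical, and the output has value at most $r_\Lambda$. Averaging, there is a fixed choice of labels for which
\[
\E\,\gamma(s)\le\rho_L+\varepsilon/2+(q+1)ne^{-N\delta^2/2}.
\]
Choose $\delta$ small, allow $q\le e^{N\delta^2/4}$, and let $N=\Theta(n^{1/\Lambda})$ grow. With \eqref{eq:opt}, this gives the stated ratio. Finally, $0$ is never revealing, so every entry of $\nabla\gamma(0)$ equals $N^{-\Lambda}$. Since $D\le\sqrt{2N}$, we get $D\|\nabla\gamma(0)\|=O(1)$.\qed

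\section{Extension to non-submodular social functions}

Let $L\ge1$, so that $S$ is a product over agents. Let $\gamma$ be monotone and continuously differentiable with $\gamma(0)=0$. Following \cite{sessa}, $\gamma$ is \emph{playerwise DR-submodular} if it is DR-submodular in each agent's block when the other blocks are fixed. It has \emph{generalized submodularity ratio at least $\eta\in(0,1]$} if
\begin{equation}\label{eq:eta}
\sum_i\big[\gamma(s_i+z_i,s_{-i})-\gamma(s)\big]\ge\eta\big[\gamma(s+z)-\gamma(s)\big]\qquad\text{for all }s,z\in S^\downarrow .
\end{equation}
This is the definition of \cite{sessa} applied to $S^\downarrow$.

\begin{theorem}\label{thm:eta}
For playerwise DR-submodular $\gamma$ with generalized submodularity ratio at least $\eta$, the payoffs of $\mathcal G$ can be modified so that Theorems~\ref{thm:eq} and~\ref{thm:learn} hold with ratio $1-(1-\rho_L)^\eta$. In Theorem~\ref{thm:learn} the error term is doubled, and $\Gamma$ bounds the gradient norm on $S^\downarrow$. If $\eta m_L\ge2$, then Theorem~\ref{thm:lower} holds for this class with the same ratio.
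\end{theorem}

The proof is in Appendix~\ref{app:B}. Theorem~2 of \cite{sessa} requires the payoffs, and hence the marginal contributions, to sum to at most $\gamma$. This can fail for non-submodular functions, and Theorem~\ref{thm:eta} does not need it.

\section{Conclusions and future work}

For hierarchical action sets, the best efficient guarantee for a monotone DR-submodular social function is the survival probability $\rho_L$. A game played by gradient learners attains it, so neither centralization nor advance knowledge of the social function improves the worst-case ratio.

Our lower bounds concern oracle access, and special explicit objectives may admit better ratios. We have not determined the optimal ratio under a curvature bound when the $m_\ell$ are finite, or in Theorem~\ref{thm:eta} when $\eta m_L<2$. It would also be interesting to know how much can be gained when the members of a union have different depths.

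\appendix
\section{Proofs for Section 3}\label{app:A}

\subsection{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

In each round we sample a \emph{context} $C_X$ for every set $X$. It is a vector on the coordinates outside $X$, and $C_S$ is empty. At a set \eqref{eq:set}, draw $t\sim\nu_\lambda$ and a fresh sample of $Z^t$, and put $C_{X_{ik}}=(Z^t_{-i},C_X)$. Let $\gamma$ be the function of the current round. Induction on \eqref{eq:local} gives
\[
g_X(x)=\E\big[\gamma(x,C_X)-\gamma(0,C_X)\big],\qquad (x,C_X)\in S^\downarrow\ \text{ for }x\in X^\downarrow .
\]
The selector of factor $i$ uses the same $t$ and fresh samples of the $Y_{ik}$ to form
\[
\hat u_{ik}=Q'(t\theta_{ik})\big[\gamma(Y_{ik},C_{X_{ik}})-\gamma(0,C_{X_{ik}})\big]\in[0,M/\rho_L].
\]
An allocator draws $t\sim\nu_1$ and takes for $\hat u_X$ her block of $\nabla\gamma(ty,C_X)$, which has norm at most $\Gamma$. Given the current profile, these estimates of \eqref{eq:scores} are unbiased. They need at most $3V$ queries in total, and each sample needs one pass through the description.

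We use the standard adaptive regret bound \cite{streeter}. On a convex set of diameter $D_a$, projected gradient ascent with steps $D_a/(2\sum_{j'\le j}\|\hat u_a^{j'}\|^2)^{1/2}$, staying put while this sum is zero, satisfies
\[
\sum_{j\le T}\ip{\hat u_a^j}{o_a-\xi_a^j}\le D_a\Big(2\sum_{j\le T}\|\hat u_a^j\|^2\Big)^{1/2}\qquad\text{for all }o_a\in\Xi_a .
\]
The right side is at most $2\sqrt{mT}\,M/\rho_L$ for a selector with $m$ alternatives, and at most $\sqrt{2T}\,D\Gamma$ for an allocator. The numbers of alternatives sum to at most $V$, and there are at most $V$ allocators.

Fix $o\in S$. The deviations $o_a$ are the same in every round. So the sum over rounds of $R_S(o,\xi^j)$, computed for $\gamma_j$, has expectation at most $2V\sqrt T(M/\rho_L+D\Gamma)$. The action $s^j=s(\xi^j)$ is sampled without knowledge of $\gamma_j$. Summing \eqref{eq:master} over the rounds proves the theorem.\qed

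\subsection{Proof of Theorem~\ref{thm:curv}}

Put $b=(1-\alpha)\nabla\gamma(0)$ and $g(x)=\gamma(x)-\ip bx$. Then $g$ is monotone and DR-submodular on $[0,2\bar s]$. The proof of Proposition~\ref{prop:key} uses only points of this box, so it applies to $g$.

Build the payoffs of $\mathcal G$ from $g$ and multiply them by $\rho_L$. Add $\sum_k\theta_{ik}\E\ip b{Y_{ik}}$ to each selector's payoff and $\ip by$ to each allocator's payoff, with $b$ restricted to the relevant coordinates. Let $v_a$ be the gradient of the added term, and define $R^b_X$ like $R_X$ with $v_a$ in place of $u_a$. We claim that
\[
\ip bo-\E\ip b{Y_X}=R^b_X(o,\xi).
\]
This is clear at a leaf. Since $Q(\lambda\theta_{ik})=\theta_{ik}$ for $m=\infty$, the induction step is the identity
\[
\ip b{o_i}-\E\ip b{Z_i^\lambda}=\ip{v_i}{e_{k(i)}-\theta_i}+\ip b{o_i}-\E\ip b{Y_{ik(i)}},
\]
summed over $i$. Combining the claim with Proposition~\ref{prop:key} gives
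\[
\E\,\gamma(Y_S)\ge\rho_L\,g(o)+\ip bo-\big(\rho_LR_S+R_S^b\big).
\]
The last term is the regret term of the modified game. Moreover $\ip bo\ge(1-\alpha)\gamma(o)$, by concavity of $\gamma$ along the ray through $o$. Hence
\[
\rho_L\,g(o)+\ip bo=\rho_L\gamma(o)+(1-\rho_L)\ip bo\ge\big(1-\alpha(1-\rho_L)\big)\gamma(o).
\]
This replaces \eqref{eq:master}. Both $g$ and $\ip b\cdot$ lie between $0$ and $\gamma$ on the box. So the sampled gradients have entries at most $2M$ for selectors and norm at most $2\Gamma$ for allocators. The proofs of Theorems~\ref{thm:eq} and~\ref{thm:learn} now apply.

For the lower bound, use the instance of Section~\ref{sec:proof3} with
\[
\gamma(x)=\alpha h_\Lambda(x)+(1-\alpha)N^{-\Lambda}\sum_{e=1}^nx_e .
\]
Every entry of $\nabla\gamma(0)$ is $N^{-\Lambda}$, so the curvature is at most $\alpha$. The linear term does not depend on the labels and equals $1-\alpha$ on all of $S$. Thus \eqref{eq:opt} still holds, while a non-revealing output has value at most $\alpha r_\Lambda+1-\alpha$.\qed

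\section{Proof of Theorem~\ref{thm:eta}}\label{app:B}

\paragraph{The guarantee.}
At the top level only, replace $\nu_\lambda$ by the probability measure $\nu$ on $[0,\lambda]$ with density proportional to $e^{\eta t}$. Do so both in \eqref{eq:local} and in the selectors' payoffs. By playerwise DR-submodularity, the functions $g_i^t$ belong to $\cF$. Hence Proposition~\ref{prop:key} holds at all lower levels, and the derivation of \eqref{eq:sum} is unchanged with $\nu$ in place of $\nu_\lambda$.

Applying \eqref{eq:eta} with $s=Z^t$ and $z=(o-Z^t)_+$ gives $\eta(\gamma(o)-F(t))\le\sum_i\Delta_i(t)$. Also $\int(F'+\eta F)\,d\nu=\eta F(\lambda)/(1-e^{-\eta\lambda})$. Therefore
\[
\E\,\gamma(s(\xi))\ge F(\lambda)\ge(1-e^{-\eta\lambda})\,\gamma(o)-\frac{1-e^{-\eta\lambda}}\eta\,R_S(o,\xi).
\]
Here $1-e^{-\eta\lambda}=1-(1-\rho_L)^\eta$. The coefficient of $R_S$ is at most $\lambda=-\ln(1-\rho_L)\le2\rho_L$, because $\rho_L\le3/4$. The rest follows as it did from \eqref{eq:master}.

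\paragraph{The lower bound.}
We change only the top level of the construction in Section~\ref{sec:proof3}. Let $m=\mu_\Lambda$ and $\beta=\eta m$. We may assume $\beta\ge2$, taking $\mu_\Lambda$ large if $m_L=\infty$. For $\zeta\in[\delta,2\delta]$, define $U$, $A'$ and $B'$ as in Lemma~\ref{lem:H} with $\zeta$ in place of $\delta$, and let
\[
H_\zeta(A,B)=\begin{cases}1-(1-U)^\beta&\text{if }A-B\le\zeta,\\ 1-(1-A')(1-B')^{\beta-1}&\text{if }A-B\ge\zeta.\end{cases}
\]
This function is continuous. On each region its gradient is nonnegative, nonincreasing, bounded and Lipschitz, uniformly in $\zeta$. Here we use $\beta\ge2$ and, in the second region, $1-A'\le1-B'$. On the dividing line the two gradients are
\[
(1-U)^{\beta-1}(\eta,\ \beta-\eta)\qquad\text{and}\qquad(1-U)^{\beta-1}(1,\ \beta-1).
\]
Each is at least $\eta$ times the other. The only nontrivial comparison is $\beta-1-\eta(\beta-\eta)=(1-\eta)(\beta-1-\eta)\ge0$.

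Let $\tilde H$ be the average of $H_\zeta$ over $\zeta\in[\delta,2\delta]$. Two points are separated by the line for a set of $\zeta$ of measure at most twice their distance, so $\tilde H$ has a Lipschitz gradient. A segment between points off the line crosses it at most once. Hence $\nabla\tilde H(w)\ge\eta\nabla\tilde H(w')\ge0$ for $w\le w'$. With $A,B$ as in \eqref{eq:AB} and $W_i=\sum_kh_{ik}(x_{ik})\in[0,m]$, define
\[
\gamma(x)=\tilde H(A,B)+\frac\delta N\sum_i\Big(W_i-\frac{W_i^2}{2m}\Big).
\]
The chain rule gives $\nabla\gamma(x)\ge\eta\nabla\gamma(x')\ge0$ for $x\le x'$. Adding the blocks of $z$ one at a time and integrating the gradient then yields \eqref{eq:eta}.

To check playerwise DR-submodularity, regard $\gamma$ as a function of the $m$ numbers $h_{ik}$ of one agent. Suppose that they increase by a total of $\omega$. Each partial derivative of the first term increases by at most $K\omega/N^2$, where $K$ does not depend on $N$. Each partial derivative of the second term decreases by $\delta\omega/(mN)$. For $N\ge Km/\delta$ the partial derivatives are therefore nonnegative and nonincreasing. Since $h_{ik}\in\cF$, the chain rule gives the claim.

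Near a non-revealing point, $\gamma$ coincides with a function that does not depend on the labels. On $S$ this function is at most
\[
1-(1-r_{\Lambda-1}/m)^{\beta}+\delta=1-(1-r_\Lambda)^\eta+\delta .
\]
Moreover, $\gamma\le1+\delta$ on $S$, and $\tilde H(A,0)\ge A-2\delta$ gives $\OPT\ge1-(\Lambda+2)\delta$. We can take $r_\Lambda$ arbitrarily close to $\rho_L$ and $\delta$ arbitrarily small. The query argument of Section~\ref{sec:proof3} completes the proof.\qed

\end{document}
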